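# The `windowEM` algorithm prevents over-fitting in a multiscale mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `windowEM` algorithm cycles through $B$ fixed blocks of data and averages the last $w$ EM updates. Wiuf and Rasmussen suggested on empirical grounds that this protects against over-fitting. We prove that it does for the mixture of the uniform distributions on all dyadic cells of $[0,1)^d$, with no penalty, no bound on the resolution and no stopping rule. In this model, standard EM collapses onto the $n$ observations. The long-run average of the `windowEM` estimates is $L^1$-consistent for every density if and only if the number $N$ of observations in a window satisfies $\log n\ll N\ll n$. For every fixed $w$ and a suitable $B$, it attains the minimax rate $n^{-\alpha/(2\alpha+d)}$ over $\alpha$-Hölder densities bounded away from zero, $0<\alpha\le1$. Neither contraction nor convergence of the algorithm is assumed.

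**Keywords:** EM algorithm, Over-fitting, Implicit regularisation, Density estimation, Minimax rate

**MSC Classification:** 62G07, 62G20

## 1 Introduction

The `windowEM` algorithm is a block version of the EM algorithm [5]. It was introduced in [14] to estimate site frequency spectra, where it gave smoother estimates than maximum likelihood. Wiuf and Rasmussen [17] study its convergence under contraction assumptions, report a similar effect for Gaussian mixtures, and speculate that the algorithm prevents over-fitting.

The usual explanation for such an effect is early stopping. See [11] for EM on mixture weights, [6] for the ordered subsets algorithm of [8], which corresponds to $w=1$, and [10] for stochastic gradient methods. In those results the number of iterations is the smoothing parameter. Here we ask whether `windowEM` regularises *by itself*, when it is run forever on the same blocks in the same order.

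We take a model in which over-fitting is as severe as possible. There is one mixture component for every dyadic cell of every size, and the likelihood is unbounded. The $n=mB$ observations are divided into $B$ blocks of size $m$, and the estimate is the long-run average of the block estimates. We treat two situations:

- the window size $w$ varies freely with $n$, or
- $w$ is fixed.

In the first situation, we determine exactly when the algorithm works. With $N=mw$, it is consistent for every density if and only if $N/\log n\to\infty$ and $N/n\to0$ (Theorem 4). For $w=B$, which includes standard EM and incremental EM [12], the estimate converges to the empirical distribution.

In the second situation, we prove an oracle inequality (Theorem 5). For an $\alpha$-Hölder density bounded away from zero, it bounds the $L^1$ risk by
$$C\big(m^{-\alpha/(\alpha+d)}+B^{-1}\big).$$
Thus the number of blocks is a smoothing parameter, and $B\asymp n^{\alpha/(2\alpha+d)}$ gives the minimax rate with no logarithmic loss.

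The mechanism is the following. A cell with $\nu$ expected observations per block has its weight multiplied by factors of variance about $1/\nu$. This lowers its logarithmic growth rate by order $1/\nu$, as for a population in a random environment [9]. A chance excess of observations in the whole sample raises the rate only by order $(B\nu)^{-1/2}$. Cells with $\nu\ll B$ should therefore lose their weight unless the true density needs them.

The closest results known to us concern gradient descent with fresh noise added to the labels at each step. There the same mechanism produces sparsity [7], and in continuous time it solves a Lasso problem [13]; see also [3]. In emission tomography, the loss of low-count structures with many subsets is known as a defect [16]. In our setting there is no fresh noise. After one epoch every estimate depends on all the data, and the recursion is deterministic and need not be a contraction. The main step is to show that the estimate nevertheless cannot anticipate the next block (Lemma 13).

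The results are proved for this multiscale mixture. We make no claim for the Gaussian and genotype models of [14, 17].

## 2 The `windowEM` algorithm

### 2.1 The setting

The *cell* of depth $0$ is $\mathcal X=[0,1)^d$. A cell of depth $j$ is halved along coordinate $(j\bmod d)+1$ into two children. For a cell $I$, write $|I|$ for its volume, $I^-$ for its parent, and $\langle h\rangle_I=|I|^{-1}\int_Ih$. A probability vector $\theta$ on the cells defines the density
$$p_\theta=\sum_I\theta(I)\frac{1_I}{|I|}.$$
The latent variable is the cell from which an observation is drawn.

The data are $n=mB$ independent observations with distribution $P$ and density $f$. They are divided, without regard to their values, into $B$ blocks of size $m$. Block numbers are read modulo $B$. Let $P_t$ be the empirical distribution of block $t$, with means $P_t(h)$ and conditional means $P_t(h\mid I)$. A *window* consists of $w$ consecutive blocks, $1\le w\le B$, and contains $N=mw$ observations.

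### 2.2 The algorithm

Write $p_t=p_{\theta_t}$. Up to a shift of indices, the algorithm of [17] is:

A. Choose $\theta_1,\dots,\theta_w$.

B. Compute the EM updates $\psi_t$, $t\ge1$, and the estimates $\theta_t$, $t>w$, by
$$\psi_t(I)=\theta_t(I)R_t(I),\qquad R_t(I)=\frac1{|I|}P_t\Big(\frac{1_I}{p_t}\Big),\qquad\theta_t=\frac1w\sum_{i=t-w}^{t-1}\psi_i.\tag{1}$$

We assume that the initial vectors are strictly positive and that $\sup_I\theta_i(I)|I|^{-r}<\infty$ for every $r$. They are otherwise arbitrary and may depend on the data. Since $R_t(I)\le1/(|I|\theta_t(\mathcal X))$, induction shows that the decay condition is preserved and that each $p_t$ is bounded and positive.

The estimate and its long-run error are
$$\hat f_T=\frac1T\sum_{t=1}^Tp_t,\qquad\mathrm{Err}=\limsup_{T\to\infty}\|\hat f_T-f\|_1 .$$
If the algorithm converges in $L^1$ to a population of $B$ block estimates, then $\hat f_T$ converges to their average, which is the estimate proposed in [17].

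### 2.3 Two basic properties

Call a cell *persistent* if every window has an observation in it. Ancestors of persistent cells are persistent.

**Lemma 1** *If $I$ is persistent, then $\theta_t(I)>0$ for all $t$. Otherwise $\theta_t(I)=0$ for all $t\ge B+w$.*

*Proof* We have $R_t(I)>0$ exactly when block $t$ meets $I$, so the first claim follows by induction. If the window starting at block $s\le B$ misses $I$, then $w$ consecutive values of $\psi_i(I)$ vanish. By (1), $\theta_t(I)=\psi_t(I)=0$ for all $t\ge s+w$. □

For a sequence $(z_k)$ and an integer $r\ge1$, we will repeatedly use the identity
$$\Lambda_{k+1}-\Lambda_k=z_k-\frac1r\sum_{i=1}^rz_{k-i},\qquad\text{where}\quad\Lambda_k=\sum_{i=1}^r\frac{r+1-i}r\,z_{k-i}.\tag{2}$$

**Lemma 2** *Let $y_k,\rho_k>0$ and $y_k\rho_k\le1$. Assume $y_k\ge r^{-1}\sum_{i=1}^ry_{k-i}\rho_{k-i}$ for $k>r$. Then the partial sums of $\log\rho_k$ are bounded above.*

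*Proof* Take $z_k=\log(y_k\rho_k)$ in (2). Then $\Lambda_k\le0$, and concavity of the logarithm gives $\Lambda_{k+1}-\Lambda_k\ge\log\rho_k$. □

In particular, if every block meets $I$, then the partial sums of $\log R_t(I)$ are bounded above.

## 3 Consistency

### 3.1 Windows that are too large

A set of blocks is a *transversal* if it meets every window. A cell is *critical* if its observations lie in distinct blocks and these blocks form a minimal transversal.

**Lemma 3** *If $I$ is critical, then $\liminf_T\int_I\hat f_T\ge1/n$. Consequently, if $w=B$, then almost surely $\hat f_T$ converges weakly to the empirical distribution and $\|\hat f_T-f\|_1\to2$.*

*Proof* Let $I$ contain $r$ observations, and let $t_1<t_2<\cdots$ be the times after $B+w$ at which the block meets $I$. Then $t_{k+1}-t_k\le w$. Put $Y_t=\sum_{J\subseteq I}\theta_t(J)$ and $M_t=\int_Ip_t$.

By minimality, every persistent subcell of $I$ contains all $r$ observations. At each of them, the subcells of $I$ therefore contribute at least $Y_t/|I|$ to $p_t$, while the other cells contribute $(M_t-Y_t)/|I|$. The posterior probability of the subcells is thus at least $Y_t/M_t$, and
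$$Y_{t_{k+1}}\ge\frac{Y_{t_k}}{NM_{t_k}}.$$
Since $0<Y_t\le1$, the geometric means of the $M_{t_k}$ have lower limit at least $1/N$. The same then holds for their arithmetic means.

Each $\psi_i$ enters at most $r$ of the estimates $\theta_{t_k}$. Hence
$$\frac{rT}{BN}-o(T)\le\sum_{t_k\le T}M_{t_k}\le\frac rw\sum_{i\le T}\int_Ip_{\psi_i}=\frac rw\sum_{t\le T}M_t+O(1).$$
As $w/(BN)=1/n$, the first claim follows. If $w=B$, every sufficiently small cell around an observation is critical, which gives the second. □

### 3.2 A necessary and sufficient condition

**Theorem 4** *Let $m$, $B$ and $w$ depend on $n\to\infty$. Then $\mathbb E(\mathrm{Err})\to0$ for every density $f$ on $\mathcal X$ if and only if*
$$N/\log n\to\infty\quad\text{and}\quad N/n\to0.$$

*Proof* *Necessity of the first condition.* Suppose $N\le C\log n$ along a subsequence, and take $f(x)=2x_1$. For a sufficiently large fixed $j$, a window misses a given cell of depth $j$ with probability at least $n^{-1/2}$. There are $\lfloor n/N\rfloor$ disjoint windows, so with probability tending to one no such cell is persistent. Then $p_t$ is eventually constant on the cells of depth $j$, and such functions are at a positive distance from $f$.

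*Necessity of the second condition.* Suppose $B\le Cw$ along a subsequence, and take $f=1$. Draw $r_0$ blocks independently and uniformly. If they miss a window, then one of them is followed by $w$ undrawn blocks. This has probability at most $r_0(1-1/C)^{r_0-1}$, which is at most $1/2$ for a suitable constant $r_0$.

Every transversal contains a minimal one. By a union bound over subsets of the draws, there is $r\le r_0$ for which there are at least $2^{-r_0-1}B^r/r!$ minimal transversals of size $r$. A cell with $1/(4n)<|I|\le1/(2n)$ is therefore critical with probability at least
$$\frac{2^{-r_0-1}}{r!}(n|I|)^r(1-|I|)^n\ge c>0.$$
There are at least $2n$ such cells. By Lemma 3, each critical one contributes at least $1/(2n)$ to the error, so $\mathbb E(\mathrm{Err})\ge c$.

*Sufficiency.* Fix a depth $j$, and then a sufficiently small $\epsilon>0$. Put $h=\lceil\epsilon w\rceil$ and $r=\lfloor(w-h+1)/h\rfloor$, so that $rh\ge(1-2\epsilon)w$. Choose $D$ with $\epsilon^3N/2<2^D\le\epsilon^3N$. Let $f_D$ be $f$ averaged over the cells of depth $D$; then $f_D\to f$ in $L^1$.

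The histogram of depth $D$ formed from $h$ consecutive blocks has expected $L^1$ distance at most $(2^D/(hm))^{1/2}\le\epsilon$ from $f_D$. By the bounded differences inequality [2], the distance exceeds $2\epsilon$ with probability at most $\exp(-\epsilon^3N/2)=o(1/n)$.

Let $W$ be the union of the persistent cells of depth $D$. For fixed $M$, a cell of depth $D$ on which $f_D\le M$ is missed by a window with probability bounded away from zero. Since $B/w\to\infty$,
$$\mathbb E(P(W))\le\int f_D1_{\{f_D>M\}}+o(1).$$
By uniform integrability, $P(W)\to0$ in probability. Hence, with probability tending to one, each of the $B$ histograms is within $3\epsilon$ of $f$ after it has been set to zero on $W$. We work on this event.

Divide the times $t\ge B+w$ into consecutive groups $G_1,G_2,\dots$ of length $h$. Let $q_k$ be the modified histogram of $G_k$, and let $\pi_k=\max_{t\in G_k}p_t$. The estimates in $G_k$ involve only $w+h-1$ updates, so $\int\pi_k\le1+\epsilon$. By Lemma 1, $\pi_k$ is constant on each cell of depth $D$ outside $W$.

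Let $A$ be a cell of depth $j$ with $P(A)>0$. It is persistent provided $3\epsilon<P(A)$. Hölder's inequality gives
$$\frac1h\sum_{t\in G_k}R_t(A)\ge\Big\langle\frac{q_k}{\pi_k}\Big\rangle_A\ge\frac{\langle q_k^{1/3}\rangle_A^3}{\langle\pi_k^{1/2}\rangle_A^2},\qquad\langle q_k^{1/3}\rangle_A\ge\langle f^{1/3}\rangle_A-(3\epsilon2^j)^{1/3}.\tag{3}$$
The $w$ times preceding any $t\in G_k$ include $G_{k-1},\dots,G_{k-r}$. So Lemma 2 applies with
$$y_k=\min_{t\in G_k}\theta_t(A),\qquad\rho_k=\frac{1-2\epsilon}h\sum_{t\in G_k}R_t(A).$$
If $T\in G_K$, the mean of $\pi_1,\dots,\pi_K$ is within $\epsilon+o(1)$ of $\hat f_T$ in $L^1$ as $T\to\infty$. Lemma 2, (3) and concavity now give
$$\liminf_T\langle\hat f_T^{1/2}\rangle_A\ge\langle f^{1/3}\rangle_A^{3/2}-\epsilon',$$
where $\epsilon'\to0$ as $\epsilon\to0$ for fixed $j$.

Let $\phi_j$ equal $\langle f^{1/3}\rangle_A^{3/2}$ on each cell $A$ of depth $j$. Then
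$$\limsup_T\|\hat f_T^{1/2}-\phi_j\|_2^2\le1-\|\phi_j\|_2^2+2\epsilon'.$$
Martingale convergence in $L^3$ gives $\phi_j\to f^{1/2}$ in $L^2$. Thus $\mathrm{Err}\to0$ in probability, and the claim follows because $\mathrm{Err}\le2$. □

## 4 Rates of convergence

For a cell $I$, put $\nu_I=m|I|$ and $\omega_I=\sup_I\log f-\inf_I\log f$.

**Theorem 5** *Fix $w\ge1$, $\kappa\ge1$ and $0<\zeta<1/2$. There are $c_0,C_0,n_0>0$ such that the following holds. Assume $n\ge n_0$, $B\ge n^\zeta$ and $\kappa^{-1}\le f\le\kappa$. Let $\mathcal P$ be any partition of $\mathcal X$ into cells $A$ with*
$$\log^2n\le\nu_A\le B,\qquad\omega_A\le c_0/\nu_A.\tag{4}$$
*Then $\mathbb E(\mathrm{Err})\le C_0\,\#\mathcal P/m$.*

The algorithm is not told the partition, which may be finer where $f$ is rougher.

**Corollary 6** *Fix $w$, $\kappa$ and $\zeta$ as above, $0<\alpha\le1$ and $L>0$. Assume $n^\zeta\le B\le n^{1-\zeta}$. Uniformly over densities with $\kappa^{-1}\le f\le\kappa$ and $|f(x)-f(y)|\le L\|x-y\|^\alpha$,*
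$$\mathbb E(\mathrm{Err})\le C\big(m^{-\alpha/(\alpha+d)}+B^{-1}\big).$$
*In particular, $B\asymp n^{\alpha/(2\alpha+d)}$ gives $\mathbb E(\mathrm{Err})\le Cn^{-\alpha/(2\alpha+d)}$.*

*Proof* We have $\omega_A\le C(\nu_A/m)^{\alpha/d}$. Take all cells of the smallest depth at which $\nu_A\le\min(B,c\,m^{\alpha/(\alpha+d)})$. For small $c$ and large $n$ they satisfy (4), and $\#\mathcal P/m=1/\nu_A$. □

For $\kappa>1$, the minimax $L^1$ risk over this class is of order $n^{-\alpha/(2\alpha+d)}$; see for example [18].

The rest of the section proves Theorem 5. Section 4.2 shows that the estimate is too low wherever cells smaller than those of $\mathcal P$ keep their weight. Sections 4.3 and 4.4 show that it cannot be much too low on any union of members of $\mathcal P$. Together these bound the number of small cells in use.

### 4.1 Preparations

Throughout, $n$ is large and $c_0\le1$. The letters $c,C$ denote positive constants depending only on $w,\kappa,\zeta$. A constant $\eta\in(0,1/2)$ is chosen at the end, and $C_\eta$ may also depend on it. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $n\to\infty$.

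Let $a=\zeta/(8\kappa w)$, and let $D$ be the largest depth with $m2^{-D}\ge a\log n$. Cells of depth $D$ are called *atoms*. From now on, all cells have depth at most $D$; there are fewer than $2^{D+1}\le n$ of them. Put $S_t(I)=P_t(I)/P(I)$. The next lemma is proved in Appendix A.

**Lemma 7** *There are a constant $r_0$ and an event of probability at least $1-C/n$ on which, for all cells $I$ and all $t$:*

*(a) no atom is persistent;*

*(b) $|S_t(I)-1|\le C(\log n/\nu_I)^{1/2}$;*

*(c) $S_t(I)<1/2$ for at most $n^{-c}B$ of the blocks, and never for $r_0$ consecutive blocks;*

*(d) $B^{-1}\sum_{t=1}^B|S_t(I)-1|\le C(\log n)^{-1/2}$.*

We work on this event. For $t\ge B+w$, the density $p_t$ is constant on atoms and at most $2^D$. Let $g$ be $f$ averaged over atoms, and put $u_t=p_t/g$. By (1),
$$e^{-\omega_I}S_t(I)P_t(1/u_t\mid I)\le R_t(I)\le e^{\omega_I}S_t(I)P_t(1/u_t\mid I),\tag{5}$$
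where all terms are zero if $S_t(I)=0$.

By (b), $P_t(h)\le C\int h$ for every $h\ge0$ that is constant on atoms. Also by (b), there is $C_1$ such that $S_t(I)\ge1/2$ for all $t$ whenever $\nu_I>C_1\log n$. We call these cells *large* and the others *small*. Members of $\mathcal P$ are large, and a small cell contains at most $C$ atoms.

**Lemma 8** *For $t>3B$, we have $p_t\ge n^{-2r_0}$.*

*Proof* Fix $x$, and let $J$ be the smallest persistent cell containing it. By (c), some block $i\in[t-r_0,t-1]$ meets the atom of $x$. Then $p_{\psi_i}(x)\ge1/m$, so $p_s(x)\ge1/n$ for $i<s\le i+w$.

If block $s$ meets $J$, then $R_s(I)\ge1/(m2^D)$ for all $I\supseteq J$. Hence $p_{s'}(x)\ge n^{-2}p_s(x)$ for $s<s'\le s+w$. Since $J$ is persistent, fewer than $r_0$ such steps lead to $t$. □

Put $\delta=n^{-2r_0-30}$. Cells of weight below $\delta$ contribute at most $n\delta\le n^{-29}p_t$ to $p_t$.

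Let $T$ be a multiple of $B$. Unless otherwise stated, sums over $t$ run over $(3B,T]$. Let $\tau(I)$ be the last time in this range with $\theta_t(I)\ge\delta$, and let $\tau^*(I)=\max_{J\subsetneq I}\tau(J)$. Both are set to $3B$ if undefined.

Let $\mathcal T_t$ consist of the cells that contain a member of $\mathcal P$, together with both children of each cell $I$ with $t\le\tau^*(I)$. This is a full binary tree, and it decreases with $t$. It contains every cell whose weight is at least $\delta$ at some time in $[t,T]$.

Let $\mathcal L_t$ be the set of its leaves that are not in $\mathcal P$, and let $U_t$ be their union. Then $\#\mathcal T_t\le2(\#\mathcal L_t+\#\mathcal P)$. A *shrinking family* is a family of sets
$$V_t=\bigcup\{A\in\mathcal P:t\le\tau_A\}$$
for some times $\tau_A\in[3B,T]$. The family $(U_t)$ is one, with $\tau_A=\tau^*(A)$.

The two quantities to be bounded are
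$$\mathcal K=\frac1m\sum_t\#\mathcal L_t,\qquad\mathcal E=\sum_t\int\Phi(u_t),\qquad\text{where }\Phi(u)=u-1-\log u.$$
We will use the elementary inequalities
$$u\le2+2\Phi(u),\qquad|\log u|\le\lambda+C\Phi(u)/\lambda\quad(0<\lambda\le1).\tag{6}$$

Below, $O(1)$ may depend on $n$, the data and the initial vectors. It is bounded uniformly in $T$ and in all other times involved. We write $\mathrm{Rem}$ for any bound of the form $TZ+O(1)$, where $Z\ge0$ is a function of the data alone and
$$\mathbb E(Z)\le C_\eta\,\#\mathcal P/m.$$
Note that the sum of a $B$-periodic sequence over an interval equals the length of the interval times the mean, up to $O(1)$.

### 4.2 Surviving cells leave a deficit

**Lemma 9** *There are functions $Z_I\ge0$ of the data, with $\mathbb E(Z_I)\le CB^{-1}e^{-cB/\nu_I}$, such that the following holds if $c_0$ is small. Let $I\subsetneq A\in\mathcal P$ and $3B<s\le t$. Assume $\theta_t(I)\ge\delta$, and $u_i\ge b_i>0$ on $I$ for $s\le i<t$. Then*
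$$\sum_{i=s}^{t-1}(b_i-1)\le\sum_{i=s}^{t-1}\Big(C\Phi(b_i)+CZ_I-\frac c{\nu_I}\Big)+O(1).$$

*Proof* Walk backwards from $t$ with independent steps that are uniform on $\{1,\dots,w\}$. Let $\Xi$ be the set of points visited in $[s,t)$, and let $\mathbb E_\Xi$ denote expectation over the walk. Iterating (1) and using $\psi_i(I)\le1$ gives
$$\delta\le\mathbb E_\Xi\prod_{i\in\Xi}R_i(I).$$
Let $\beta_i$ be $\log b_i$ truncated to $[-1,1]$. Then $|\log b_i-\beta_i|\le\Phi(b_i)$ and $\beta_i^2\le C\Phi(b_i)$. Put $q=1+1/(24w^2)$, $q'=q/(q-1)$ and $X_i=S_i(I)^q$. By (5) and Hölder's inequality,
$$\log\delta\le\sum_{i=s}^{t-1}\big(\omega_I+\Phi(b_i)\big)+\frac1q\log\mathbb E_\Xi\prod_{i\in\Xi}X_i+\frac1{q'}\log\mathbb E_\Xi\exp\Big(-q'\sum_{i\in\Xi}\beta_i\Big).\tag{7}$$

*The last term.* Consider the distance from $i$ down to the next visited point. Read backwards in $i$, it is an irreducible aperiodic Markov chain on $w$ states. It converges geometrically, at some rate $\varrho<1$, and state $0$ has stationary probability $\gamma=2/(w+1)$.

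Thus $\sum_{i\in\Xi}\beta_i$ has mean within $C$ of $\gamma\sum_i\beta_i$. Its Doob martingale has increments bounded by $C\sum_{k\ge0}\varrho^k|\beta_{i-k}|$, where $\beta_i=0$ for $i<s$. The squares of these bounds sum to at most $C\sum_i\beta_i^2$. By Hoeffding's lemma [2], the last term of (7) is at most
$$-\gamma\sum_i\beta_i+C\sum_i\beta_i^2+C.\tag{8}$$

*The middle term.* Consider nonnegative solutions of
$$z_i=X_i\bar z_i,\qquad\bar z_i=\frac1w\sum_{k=1}^wz_{i-k}.$$
If $z_i=1$ for $s-w\le i<s$, then $\bar z_t=\mathbb E_\Xi\prod_{i\in\Xi}X_i$. Define $\Lambda_i$ by (2) with $r=w$. Then $\bar z_i\le\Lambda_i\le w\bar z_i$, so
$$\Lambda_{i+1}=\Lambda_i\big(1+\lambda_i(X_i-1)\big),$$
where $\lambda_i\in[1/w,1]$ is determined by the earlier terms.

Let $\varsigma$ be the variance of $S_i(I)$. Since $I\ne\mathcal X$, we have $c/\nu_I\le\varsigma\le C/\nu_I$, and the fourth central moment is at most $C\varsigma^2$. Interpolation between the first two moments, and $|X_i-1|\ge|S_i(I)-1|$, give
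$$\mathbb E(X_i)\le1+(q-1)\varsigma,\qquad\mathbb E\min\big((X_i-1)^2,1\big)\ge\varsigma/2.$$
For $y\ge-1$ we have $\sqrt{1+y}\le1+y/2-\min(y^2,1)/12$. Hence, for every $\lambda\in[1/w,1]$,
$$\mathbb E\sqrt{1+\lambda(X_i-1)}\le1-\frac{\varsigma}{48w^2}\le e^{-c_1/\nu_I}$$
with a constant $c_1>0$.

Let $\Pi$ be the maximum of $\Lambda_{B+1}/\Lambda_1$ over the $w$ coordinate vectors as starting values $(z_{1-w},\dots,z_0)$. Independence of $X_1,\dots,X_B$ gives $\mathbb E\sqrt\Pi\le we^{-c_1B/\nu_I}$. Define
$$Z_I=\big(B^{-1}\log\Pi+c_1/\nu_I\big)_+.$$
By Markov's inequality, $\Pr(Z_I>y)\le we^{-c_1B/(2\nu_I)}e^{-By/2}$, which gives the stated bound on $\mathbb E(Z_I)$.

By linearity, each complete epoch multiplies $\Lambda$ by at most $\Pi$, whatever the starting values. Therefore
$$\log\mathbb E_\Xi\prod_{i\in\Xi}X_i\le(t-s)(Z_I-c_1/\nu_I)+O(1).\tag{9}$$

Insert (8) and (9) in (7). Since $\omega_I\le c_0/\nu_I$ and $b_i-1\le\beta_i+2\Phi(b_i)$, the claim follows for $c_0\le c_1/4$. □

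**Lemma 10** *Let $F=\sum_t1_{U_t}(p_t-g)$. If $c_0$ is small, then*
$$\int F_+\le C\mathcal E+\mathrm{Rem},\qquad\int F\le C\mathcal E-c\mathcal K+\mathrm{Rem}.$$

*Proof* Let $x\in Q\subsetneq A\in\mathcal P$. We have $Q\in\mathcal L_t$ exactly when $\tau^*(Q)<t\le\tau^*(Q^-)$. Cut this interval at $\tau(Q)$, and assign a cell $I$ to each nonempty piece.

- On the piece with $t\le\tau(Q)$, take $I=Q$.
- On the piece with $t>\tau(Q)$, take $I\subsetneq Q^-$ with $\tau(I)=\tau^*(Q^-)$.

In both cases $I\subsetneq A$, $\nu_I\le\nu_Q$, and $I$ has weight at least $\delta$ at the end of the piece. Moreover, throughout the piece, every cell of weight at least $\delta$ that contains $x$ also contains $I$. So $p_t\ge(1-n^{-29})p_t(x)$ on $I$, and Lemma 9 applies with $b_t=e^{-2c_0/\nu_A}u_t(x)$.

We have $\Phi(b_t)\le\Phi(u_t(x))+2c_0/\nu_A$. By (6), also
$$u_t(x)-b_t\le4c_0\big(1+\Phi(u_t(x))\big)/\nu_A.$$
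For small $c_0$, the terms of order $c_0/\nu_A$ are absorbed by $-c/\nu_I$. Sum over all pieces for all $Q\ni x$, and multiply by $g(x)$. This gives
$$F(x)\le C\sum_t\Phi(u_t(x))+CT\sum_{I\subsetneq A}Z_I-c\sum_t\sum_{Q\in\mathcal L_t}\frac{1_Q(x)}{\nu_Q}+O(1).$$
The double sum integrates to $\mathcal K$. Since $\nu_A\le B$,
$$\sum_{I\subsetneq A}\mathbb E(Z_I)\le\frac CB\sum_{k\ge1}2^ke^{-c2^k}\le\frac C{\nu_A}.$$
Finally, $\sum_{A\in\mathcal P}|A|/\nu_A=\#\mathcal P/m$, and both claims follow. □

The constant $c_0$ is now fixed.

### 4.3 Consequences of bounded growth

The weights of the members of $\mathcal P$ cannot grow without bound. This forces the algorithm to predict the next block nearly as well as the true density does.

**Lemma 11** *For every shrinking family, $\sum_tP_t(1_{V_t}\log u_t)\ge-\eta\mathcal E-\mathrm{Rem}$.*

*Proof* Fix $A\in\mathcal P$, and put $s_t=S_t(A)$ and $h_t=P_t(\log u_t\mid A)$. By (4) and Lemma 7(b), $|s_t-1|\le C(\log n)^{-1/2}$. Lemma 2, (5) and Jensen's inequality give
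$$\sum_{t\le\tau_A}h_t\ge\sum_{t\le\tau_A}\big((s_t-1)-(s_t-1)^2-1/\nu_A\big)-O(1).$$
Also $|h_t|\le C\langle|\log u_t|\rangle_A$. Applying (6) with $\lambda$ a suitable multiple of $|s_t-1|/\eta$ gives
$$|(s_t-1)h_t|\le\eta\kappa^{-1}\langle\Phi(u_t)\rangle_A+C_\eta(s_t-1)^2.$$
Now use $P_t(1_A\log u_t)=P(A)\big(h_t+(s_t-1)h_t\big)$ and sum over $A$.

The epoch mean of $(s_t-1)^2$ has expectation at most $C/\nu_A$. The absolute value of the epoch mean of $s_t-1$ has expectation at most $C(B\nu_A)^{-1/2}\le C/\nu_A$. These terms therefore contribute $\mathrm{Rem}$. □

It also limits how much the weights move.

**Lemma 12** *We have*
$$\frac1m\sum_t\sum_{I\in\mathcal T_t}\log^+R_t(I)\le o(1)(\mathcal K+\mathcal E)+\mathrm{Rem}.$$

*Proof* Put $a_t(I)=\omega_I+2|S_t(I)-1|+C\langle|\log u_t|\rangle_I$. If $I$ is small, it contains at most $C$ atoms, so (5) gives $\log^+R_t(I)\le a_t(I)$.

If $I$ is large, (5) and Jensen's inequality give $\log^-R_t(I)\le a_t(I)$. The times with $I\in\mathcal T_t$ form an initial segment of $(3B,T]$. Over such a segment, Lemma 2 gives $\sum\log^+R_t(I)\le\sum\log^-R_t(I)+O(1)$.

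It remains to sum $a_t(I)/m$. Fewer than $\#\mathcal P$ cells strictly contain a member of $\mathcal P$, and these have $\omega_I\le C$. All other cells have $\omega_I=o(1)$. By Lemma 7(d), the first two terms therefore contribute $o(1)\mathcal K+\mathrm{Rem}$. For the third, use (6) with $\lambda=(\log n)^{-1/2}$, together with
$$\sum_I\frac{1_I}{|I|}\le2^{D+1}\le\frac{Cm}{\log n}.$$
Its contribution is at most $C\lambda(\mathcal K+\mathcal E)+\mathrm{Rem}$. □

### 4.4 The estimate cannot anticipate the next block

Let $V$ be a union of members of $\mathcal P$, and let $p\ge0$ be constant on atoms. With $v=(1+p/g)/2$, define
$$L_t(p,V)=P_t\big(1_V\log\sqrt v\big)-\int_V(\sqrt v-1)g.$$
If $p$ and $V$ are independent of block $t$, then $\mathbb E\exp(mL_t)\le1$, because $(1+y)^me^{-my}\le1$ for $y\ge-1$. The actual estimates do depend on that block. We show that they obey a similar bound.

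**Lemma 13** *Outside a further event of probability at most $1/n$, every shrinking family satisfies*
$$\sum_tL_t(p_t,V_t)\le5\eta(\mathcal K+\mathcal E)+\mathrm{Rem}.$$

The proof describes an epoch by its starting point and a short list of corrections, in the manner of control over a limited channel [15]. It combines a weighted union bound as in [1] with a variant of the information inequalities of [4].

*Proof* *Step 1: codes.* Put $\sigma=n^{-10}$. A *code* consists of:

- a full binary tree $\mathcal T\supseteq\mathcal P$, with $K$ cells, and a union $V$ of members of $\mathcal P$;
- vectors $\psi'_{1-w},\dots,\psi'_0$ on $\mathcal T$ with entries in $\{\sigma^2,2\sigma^2,\dots,1\}$;
- for each $(t,I)\in\{1,\dots,B\}\times\mathcal T$, either nothing or a *correction* $(r,k)$, with integers $r\ge1$ and $k$.

A code is run on the blocks $t=1,\dots,B$ as follows. Put $\theta'_t=w^{-1}\sum_{i=1}^w\psi'_{t-i}$. Put $\theta''_t(I)=(\sqrt{\theta'_t(I)}+k\sigma/r)^2$ where there is a correction, and $\theta''_t(I)=\theta'_t(I)$ elsewhere. Let $\psi'_t$ be the EM update (1) of $\theta''_t$ with block $t$, reading $0/0$ as $0$. These vectors need not be normalised. For a fixed code, $p'_t=p_{\theta'_t}$ depends only on the blocks $1,\dots,t-1$.

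Give a code the weight $e^{-\ell}$, defined as $4^{-K}\sigma^{2wK}$ times one factor for each $(t,I)$. The factor is $1-\eta$ if there is no correction, and $\eta/(4r^2(1+|k|)^2)$ for the correction $(r,k)$. The sum of $2^{-K}$ over full binary trees is at most one, so the weights sum to at most one. By Markov's inequality, with probability at least $1-1/n$,
$$m\sum_{t=1}^BL_t(p'_t,V)\le\ell+\log n\qquad\text{for all codes.}\tag{10}$$

*Step 2: an inequality for one update.* Take an epoch in $(3B,T-B]$ during which $\mathcal T_t=\mathcal T$ and $V_t=V$ are constant, and relabel its times $1,\dots,B$. We construct a code that follows it.

Let $\varphi(a,b)=a\log(a/b)-a+b$, with $\varphi(0,b)=b$. This function is jointly convex and homogeneous, and $\varphi(a,b)\ge(\sqrt a-\sqrt b)^2$. For $b\ge a$, it is at most $b-a$ and at most $2(\sqrt b-\sqrt a)^2$. Write
$$e_t(I)=\varphi(\theta_t(I),\theta'_t(I)),\quad e''_t(I)=\varphi(\theta_t(I),\theta''_t(I)),\quad\Delta_t=\sum_{I\in\mathcal T}\varphi(\psi_t(I),\psi'_t(I)).$$
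We claim that
$$\sum_{I\in\mathcal T}e_t(I)\le\frac1w\sum_{i=1}^w\Delta_{t-i},\qquad\Delta_t\le\sum_{I\in\mathcal T}R_t(I)e''_t(I)+\sigma^2.\tag{11}$$
The first inequality is convexity. For the second, we may assume that the right side is finite, so that $\theta''_t(\mathcal X)>0$. For an observation $x$ of block $t$, put
$$a_I=\frac{\theta_t(I)1_I(x)}{|I|p_t(x)},\qquad b_I=\frac{\theta''_t(I)1_I(x)}{|I|p_t(x)}.$$
Let $\bar a\le1$ and $\bar b>0$ be their sums over $\mathcal T$. Then
$$\sum_{I\in\mathcal T}\varphi(a_I,b_I/\bar b)-\sum_{I\in\mathcal T}\varphi(a_I,b_I)=\bar a\log\bar b+1-\bar b\le1-\bar a.$$
Average over $x$. By convexity, the mean of the first sum is at least $\Delta_t$. By homogeneity, the mean of the second is $\sum_IR_t(I)e''_t(I)$. The mean of $1-\bar a$ is
$$\sum_{I\notin\mathcal T}\psi_t(I)\le w\sum_{I\notin\mathcal T}\theta_{t+1}(I)\le wn\delta\le\sigma^2.$$
This proves (11).

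*Step 3: choosing the corrections.* Round $\psi_{1-w},\dots,\psi_0$ upwards to the grid, so that $\Delta_i\le K\sigma^2$ for $i\le0$. Make a correction at $(t,I)$ exactly when $e_t(I)>4\sigma^2$ or $R_t(I)>2$. In that case take $r=1+\lfloor R_t(I)\rfloor$, and choose $k$ so that
$$0<\sqrt{\theta'_t(I)}+k\sigma/r-\sqrt{\theta_t(I)}\le\sigma/r.$$
Then $R_t(I)e''_t(I)\le2\sigma^2$ and $|k|\le1+r\sqrt{e_t(I)}/\sigma$.

Let $\chi_t(I)=1+e_t(I)/\sigma^2$ if a correction is made, and $\chi_t(I)=0$ otherwise. In all cases,
$$R_t(I)e''_t(I)\le e_t(I)+8\sigma^2\log^+R_t(I)-\tfrac14\sigma^2\chi_t(I).\tag{12}$$
Without a correction, this follows from $e_t(I)\le4\sigma^2$ and $R-1\le2\log^+R$ for $R\le2$. With a correction, the right side is at least $2\sigma^2$.

Put $M=\sum_{t=1}^B\sum_{I\in\mathcal T}\log^+R_t(I)$ and $\Gamma=wK+B+8M$. Define $\Lambda_t$ by (2) with $z_t=\Delta_t$ and window length $w$. Then $\Lambda_t\ge0$ and $\Lambda_1\le wK\sigma^2$. By (11) and (12),
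$$\Lambda_{t+1}-\Lambda_t\le\sigma^2\Big(1+\sum_{I\in\mathcal T}\big(8\log^+R_t(I)-\tfrac14\chi_t(I)\big)\Big).$$
Summation gives
$$\sum_{t,I}\chi_t(I)\le4\Gamma,\qquad\sum_Ie_t(I)\le\Lambda_t\le\sigma^2\Gamma.$$

A correction adds at most $C_\eta(\chi_t(I)+\log^+R_t(I))$ to $\ell$. Hence
$$\ell\le2\eta KB+C_\eta(K\log n+B+M).$$
By Cauchy–Schwarz, $\sum_{I\in\mathcal T}|\theta_t(I)-\theta'_t(I)|\le3\sigma\Gamma$, so $\|p_t-p'_t\|_\infty\le4n\sigma\Gamma$. The map $p\mapsto L_t(p,V)$ is $C$-Lipschitz in the supremum norm. Replacing $p'_t$ by $p_t$ in (10) thus costs at most $Cn^2\sigma\Gamma\le\Gamma$, and
$$m\sum_{t=1}^BL_t(p_t,V)\le2\eta KB+C_\eta(K\log n+B+M).$$

*Step 4: summing over epochs.* Each of $\mathcal T_t$ and $V_t$ changes at most $n$ times. The epochs excluded in Step 2 therefore contribute at most $O(1)$, since $p_t\le2^D$. Sum the last bound over the other epochs and divide by $m$. The claim follows from $K\le2(\#\mathcal L_t+\#\mathcal P)$, $\log n=o(B)$ and Lemma 12. □

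### 4.5 Proof of Theorem 5

Put $v_t=(1+u_t)/2$ and $H(u)=\log\big((1+u)^2/(4u)\big)\ge0$. Direct expansion gives
$$4L_t(p_t,V)=P_t(1_V\log u_t)-\int_V(p_t-g)+\mathcal H_t(V),$$
where
$$\mathcal H_t(V)=P_t\big(1_VH(u_t)\big)+2\int_V(\sqrt{v_t}-1)^2g\ge0.$$
By Lemmas 11 and 13, every shrinking family satisfies
$$\sum_t\mathcal H_t(V_t)-\sum_t\int_{V_t}(p_t-g)\le21\eta(\mathcal K+\mathcal E)+\mathrm{Rem}.\tag{13}$$

*Comparing $\mathcal E$ with $\mathcal H_t$.* Pointwise,
$$\Phi(u_t)\le C(\sqrt{v_t}-1)^2+1_{\{u_t<1/4\}}\log(1/u_t).$$
On a leaf $Q$ of $\mathcal T_t$, the function $u_t$ varies by a factor less than $2$. If $S_t(Q)\ge1/2$, the integral of the last term over $Q$ is therefore at most $CP_t(1_QH(u_t))$.

If $S_t(Q)<1/2$, then $Q$ is small and belongs to $\mathcal L_t$. By Lemma 8, the integral is then at most $C(\log n)^2/m$. By Lemma 7(c), this case covers a fraction at most $n^{-c}$ of the interval during which $Q$ is a leaf, up to $O(1)$ times. Thus
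$$\mathcal E\le C\sum_t\mathcal H_t(\mathcal X)+o(1)\mathcal K+O(1).$$

*Bounding $\mathcal K$ and $\mathcal E$.* Take $V_t=\mathcal X$ in (13). Since $\int(p_t-g)=0$, we get
$$\mathcal E\le C\eta(\mathcal K+\mathcal E)+\mathrm{Rem}.$$
Take $V_t=U_t$ and use Lemma 10. This gives
$$c\mathcal K\le C\mathcal E+21\eta(\mathcal K+\mathcal E)+\mathrm{Rem}.$$
The constants $c,C$ do not depend on $\eta$, and $\mathcal K,\mathcal E$ are finite. For a sufficiently small constant $\eta$, it follows that $\mathcal K+\mathcal E\le\mathrm{Rem}$. Then (13) gives, for every shrinking family,
$$-\sum_t\int_{V_t}(p_t-g)\le\mathrm{Rem}.\tag{14}$$

*Bounding the error.* By Lemma 10 and (14),
$$\|F\|_1=2\int F_+-\int F\le\mathrm{Rem}.$$
Let $G=\sum_t(p_t-g)$, so that $\int G=0$. Apply (14) with every $V_t$ equal to the union of those $A\in\mathcal P$ for which $\int_AG<0$. This gives $\sum_A|\int_AG|\le\mathrm{Rem}$.

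On $A$, the function $G-F$ is the sum of $p_t-g$ over $t>\tau^*(A)$. Each of these terms is within $C/\nu_A$ of a constant on $A$. Hence
$$\int_A|G-F|\le\Big|\int_A(G-F)\Big|+\frac{CT}m,$$
and so $\|G\|_1\le\mathrm{Rem}$.

Divide by $T$ and let $T\to\infty$. Restricting $T$ to multiples of $B$ does not change the upper limit. By (4), $\|g-f\|_1\le C\,\#\mathcal P/m$. The excluded events have probability at most $C/n$, and $\mathrm{Err}\le2$ on them. Therefore $\mathbb E(\mathrm{Err})\le C_0\,\#\mathcal P/m$. □

## Appendix A Proof of Lemma 7

We use standard tail bounds [2], and union bounds over at most $n$ cells and $n$ blocks.

(a) An atom has $\nu_I<2a\log n$ and $P(I)\le1/2$. A window misses it with probability at least $e^{-2\kappa w\nu_I}\ge n^{-\zeta/2}$. There are at least $n^\zeta/(2w)$ disjoint windows, so the atom is persistent with probability at most $\exp(-n^{\zeta/2}/(2w))$.

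(b) By Bernstein's inequality, with probability at least $1-n^{-3}$,
$$|S_t(I)-1|\le C\big((\log n/\nu_I)^{1/2}+\log n/\nu_I\big).$$
Since $\nu_I\ge a\log n$, the second term is at most a constant times the first.

(c) Chernoff's bound gives $\Pr(S_t(I)<1/2)\le e^{-\nu_I/(8\kappa)}\le n^{-c_2}$, where $c_2=a/(8\kappa)<\zeta$. The claim about runs holds with $r_0=\lceil3/c_2\rceil$. The number of such blocks exceeds $k=n^{-c_2/2}B\ge n^{\zeta/2}$ with probability at most $(en^{-c_2/2})^k\le\exp(-n^{\zeta/2})$.

(d) The variables $|S_t(I)-1|$, $1\le t\le B$, are independent with means at most $(\kappa/\nu_I)^{1/2}\le C(\log n)^{-1/2}$. On the event in (b), they equal their truncations at a constant. By Hoeffding's inequality, the mean of the truncations exceeds its expectation by $(\log n)^{-1/2}$ with probability at most $\exp(-cB/\log n)$. □

## References

[1] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

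[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. In *Advances in Neural Information Processing Systems*, 2023.

[4] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1:205–237, 1984.

[5] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–38, 1977.

[6] M. Haltmeier, A. Leitão, and E. Resmerita. On regularization methods of EM-Kaczmarz type. *Inverse Problems*, 25:075008, 2009.

[7] J. Z. HaoChen, C. Wei, J. D. Lee, and T. Ma. Shape matters: understanding the implicit bias of the noise covariance. In *Conference on Learning Theory*, 2021.

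[8] H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Transactions on Medical Imaging*, 13(4):601–609, 1994.

[9] R. C. Lewontin and D. Cohen. On population growth in a randomly varying environment. *Proceedings of the National Academy of Sciences*, 62(4):1056–1060, 1969.

[10] J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2017.

[11] G. Mordant, L. Evans, D. Silva-Sánchez, P. Cossio, and R. Lederman. On the discretization of the object space in inverse problems with application to cryo-electron microscopy. arXiv:2609.01688, 2026.

[12] R. M. Neal and G. E. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Kluwer, 1998.

[13] L. Pillaud-Vivien, J. Reygner, and N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. In *Conference on Learning Theory*, 2022.

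[14] M. S. Rasmussen, G. Garcia-Erill, T. S. Korneliussen, C. Wiuf, and A. Albrechtsen. Estimation of site frequency spectra from low-coverage sequencing data using stochastic EM reduces overfitting, runtime, and memory usage. *Genetics*, 222(4), 2022.

[15] S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7):1056–1068, 2004.

[16] P. E. B. Vaissier, M. C. Goorden, A. B. Taylor, and F. J. Beekman. Fast count-regulated OSEM reconstruction with adaptive resolution recovery. *IEEE Transactions on Medical Imaging*, 32(12), 2013.

[17] C. Wiuf and M. S. Rasmussen. The windowEM algorithm. Research Square preprint, doi:10.21203/rs.3.rs-10163958/v1, 2026.

[18] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
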